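# An Elementary Complexity Proof for a Class of Primal-Dual Methods for Linear and Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Roos and Terlaky introduced a class of primal-dual methods with a parameter $\rho\in[0,2]$. They proved that the large update version, run from a strictly feasible, well centered point with a proximity threshold $1\le\tau=O(\sqrt n)$, needs $O\big(n^{\frac{4}{4+\rho}}\log\frac n\varepsilon\big)$ iterations. We give a short, self-contained proof of their theorem for both linear optimization (LO) and semidefinite optimization (SDO), keeping their algorithm, their step size and their explicit constants. The effect of a step is estimated by one inequality in two real variables. Summing it over the coordinates handles LO, and summing it over pairs of eigenvalues handles SDO. We use no derivatives and no inequalities for eigenvalues or singular values of matrix products.

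**Keywords:** Linear Optimization, Semidefinite Optimization, Interior Point Method, Large Update Method, Polynomial Complexity.

**AMS Subject Classification:** 90C05, 90C22, 90C51

## 1 Introduction

Most of the interior point methods (IPMs) developed after Karmarkar [3] alternate between reducing a barrier parameter and returning to a neighborhood of the central path. If the parameter is reduced by a fixed factor, one speaks of a large update method, and the classical iteration bound is $O(n\log\frac n\varepsilon)$ [11]. Peng, Roos and Terlaky [5] lowered the exponent of $n$ to $\frac23$ by changing one term in the Newton system.

Our purpose is to give a simpler proof of their result. To state it, consider the linear optimization problem and its dual,

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\quad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s>0$, and we assume that such a triple exists. The *central path* consists of the strictly feasible triples with

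$$xs=\mu e,\qquad \mu>0. \tag{1}$$

Here $e$ is the all-one vector, and products, quotients and powers of vectors are taken coordinatewise. Given a strictly feasible triple, a value $\mu>0$ and a displacement $(\Delta x,\Delta y,\Delta s)$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s}. \tag{2}$$

The search direction of [5] is determined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=d_v:=v^{-1-\rho}-v, \tag{3}$$

where $\rho\in[0,2]$. For $\rho=0$ this is the usual Newton direction. The deviation from (1) is measured by the *proximity*

$$\delta=\|v-v^{-1}\|,\qquad\text{so that}\qquad \delta^2=\|v\|^2+\|v^{-1}\|^2-2n. \tag{4}$$

The method multiplies $\mu$ by $1-\theta$, takes damped steps along (3) until $\delta<\tau$, and repeats this until $n\mu<\varepsilon$. Let $\theta\in(0,1)$, $\tau\ge1$ and $0<\varepsilon<n$, and start from a strictly feasible point with $\mu=1$ and $\delta\le\tau$. Theorem 3.13 of [5] states that, with the step size prescribed there, at most

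$$\left\lceil\frac{15(4+\rho)}{2}\left(\frac{\tau+\theta\sqrt n}{\sqrt{1-\theta}}\right)^{\frac{8}{4+\rho}}\right\rceil\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil \tag{5}$$

steps are taken. Section 4 of [5] gives the same bound for SDO. We prove both results, for an interval of step sizes that includes the prescribed one.

The main work is to estimate the proximity after a step. In [5] the second derivative of $\delta^2$ along the step is bounded and integrated twice. The resulting step size, a root of a quadratic equation, is then estimated separately for $\min_i v_i\ge1$ and $\min_i v_i<1$. For SDO the second derivative needs a new and much longer argument, with matrix calculus, matrix absolute values and eigenvalue inequalities for products.

Later analyses rest on self-regular functions [7] and, more generally, on kernel functions [1, 2]. The simplest that we know of are [6] and [1] for LO and [2] for SDO; the case $\rho=2$ is also studied in [8]. In this approach the proximity is matched to the direction, which allows every $\rho\ge0$ and gives the exponent $\frac{2+\rho}{2+2\rho}$. This exponent is smaller than $\frac4{4+\rho}$ for $0<\rho<2$, but it is stated for another proximity and step size, and we do not reprove it. These proofs separate the primal and dual steps by exponential convexity, bound and integrate a second derivative, derive a default step size, and compare the proximity with the norm of its gradient. For SDO they also use singular value inequalities and derivatives of functions of matrices.

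We replace these arguments by three observations.

1. A partial fraction identity for $\frac1{(1+g)(1+h)}$ gives the estimate after a step directly, with no loss in the constants.
2. The resulting upper bound has no term containing both $g$ and $h$. It therefore passes to noncommuting matrices by summation with nonnegative weights, and SDO needs no analysis of its own.
3. The prescribed step size is the largest solution of a monotone inequality. To bound it from below, one only has to test a single value.

The summation in the second observation is a known device. It underlies the generalized Klein inequality ([10, Proposition 3], [12, Proposition 8.3.5]) and Petz's quasi-entropies [9]. From [5] we keep the plan of decreasing $\delta^2$ and the auxiliary quantities $\sigma,\omega,\eta$. Our Lemma 3.1 is a variant of Lemmas 3.3–3.5 there, and our final count condenses Proposition 2.2 and Lemma 3.11 there, the latter going back to [11]. All of these estimates are proved below.

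Section 2 contains the scalar inequality and its trace form. Section 3 treats LO, Section 4 treats SDO, and Section 5 comments on the proof.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $E$ for the identity matrix, and $v_{\min}$ for the least coordinate of $v$. Throughout,

$$\rho\in[0,2],\qquad p:=\frac8{4+\rho}\in\left[\tfrac43,\,2\right].$$

## 2 Technical Results

For $0\le t<1$ define the increasing function

$$\kappa(t)=\frac1{1-t}+\frac1{2(1-t)^2}=\frac{3-2t}{2(1-t)^2}. \tag{6}$$

**Lemma 2.1** *If $|g|,|h|\le t<1$, then*

$$\frac1{(1+g)(1+h)}\le1-g-h+\kappa(t)\,(g^2+h^2). \tag{7}$$

**Proof:** In the identity

$$\frac1{(1+g)(1+h)}=1-g-h+\frac{g^2}{1+g}+\frac{h^2}{1+h}+\frac{gh}{(1+g)(1+h)},$$

use first $gh\le\frac12(g^2+h^2)$ and then $1+g\ge1-t$ and $1+h\ge1-t$. □

The next lemma is needed only for SDO.

**Lemma 2.2** *Let $G,H,W$ be symmetric $n\times n$ matrices, and let the eigenvalues of $G$ and $H$ lie in $[-t,t]$, where $t<1$. Then*

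$$\mathbf{Tr}\left((E+G)^{-1}W(E+H)^{-1}W\right)\le\mathbf{Tr}\left(W^2\left[E-G-H+\kappa(t)(G^2+H^2)\right]\right).$$

**Proof:** Write $G=\sum_i g_iu_iu_i^T$ and $H=\sum_jh_jz_jz_j^T$ with orthonormal bases $(u_i)$ and $(z_j)$, and put $w_{ij}=(u_i^TWz_j)^2\ge0$. For any real functions $\varphi,\psi$ on $[-t,t]$,

$$\mathbf{Tr}\left(\varphi(G)W\psi(H)W\right)=\sum_{i,j}w_{ij}\,\varphi(g_i)\psi(h_j).$$

Apply (7) to $(g_i,h_j)$, multiply by $w_{ij}$ and sum over $i,j$. The formula above turns both sides into the stated traces, each term on the right having $\varphi\equiv1$ or $\psi\equiv1$. □

## 3 The Primal-Dual Methods for LO and Their Complexity

We state the algorithm, bound the search direction, estimate the effect of one step, and then count the steps.

### 3.1 The algorithm

The first two equations of (3) place $\Delta x$ in the null space of $A$ and $\Delta s$ in its row space. Since $\mu\,d_x^Td_s=\Delta x^T\Delta s$, the vectors $d_x$ and $d_s$ also range over a subspace and its orthogonal complement. Hence (3) has a unique solution, and

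$$d_x^Td_s=0,\qquad\|d_x\|^2+\|d_s\|^2=\|d_v\|^2. \tag{8}$$

At a point with $\delta\ge1$ define

$$\sigma=\sqrt{(v^{-3}-v)^Td_v},\qquad\omega=\sqrt{\|d_x/v\|^2+\|d_s/v\|^2},\qquad\eta=\frac{\sigma^2v_{\min}^2}{\omega}. \tag{9}$$

Lemma 3.1 will show that these are positive numbers. We consider the two step sizes

$$\bar\alpha=\frac1{15\sigma^p},\qquad\alpha^*=\frac{3+2\eta-\sqrt{4\eta+9}}{2\omega(\eta+2)}. \tag{10}$$

The step size prescribed in [5] is $\alpha^*$. Theorem 3.3 will show that $\bar\alpha<\alpha^*$.

---

**Primal-Dual Algorithm for LO**

**Input:** $\tau\ge1$, $\theta\in(0,1)$, $\mu^0>0$, $\varepsilon\in(0,n\mu^0)$, and a strictly feasible $(x,y,s)$ with $\delta\le\tau$ for $\mu=\mu^0$.

$\mu:=\mu^0$;
**while** $n\mu\ge\varepsilon$ **do**
  $\mu:=(1-\theta)\mu$;
  **while** $\delta\ge\tau$ **do**
    compute the direction from (3) and choose $\alpha\in[\bar\alpha,\alpha^*]$;
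    $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$
  **end**
**end**

---

An *iteration* is one pass through the inner loop. A subscript $+$ marks quantities after an iteration, with $\mu$ unchanged.

### 3.2 Size of the search direction

**Lemma 3.1** *If $\delta\ge1$, then*

$$\sigma\ge\delta,\qquad0<\omega\le\frac\sigma{v_{\min}},\qquad v_{\min}^{-4}\le4\sigma^p.$$

**Proof:** For each $i$, the numbers $v_i^{-1}-v_i$, $\ v_i^{-1-\rho}-v_i$, $\ v_i^{-3}-v_i$ have the same sign and, in this order, nondecreasing absolute values. So all terms of the inner product $\sigma^2$ are nonnegative, and $\delta\le\|d_v\|\le\sigma$. By (8), $0<v_{\min}\,\omega\le\|d_v\|\le\sigma$.

The last claim is clear if $v_{\min}^2\ge\frac12$, because $\sigma\ge1$. Otherwise a single term of $\sigma^2$ gives

$$\sigma^2\ge v_{\min}^{-4-\rho}\left(1-v_{\min}^4\right)\left(1-v_{\min}^{2+\rho}\right)\ge\tfrac14v_{\min}^{-4-\rho},$$

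whence $v_{\min}^{-4}\le(4\sigma^2)^{p/2}\le4\sigma^p$. □

### 3.3 The proximity after a step

**Lemma 3.2** *If $\delta\ge1$ and $0<\alpha\omega<1$, then the new point is strictly feasible and*

$$\delta_+^2\le\delta^2-\alpha\sigma^2+\kappa(\alpha\omega)\,\frac{\alpha^2\omega^2}{v_{\min}^2}. \tag{11}$$

**Proof:** Put $g=\alpha d_x/v$ and $h=\alpha d_s/v$, so that $\|g\|^2+\|h\|^2=\alpha^2\omega^2<1$. Then $x_+=x(e+g)$ and $s_+=s(e+h)$ are positive, and

$$v_+^2=(v+\alpha d_x)(v+\alpha d_s)=v^2(e+g)(e+h).$$

Applying (8) to the first expression and Lemma 2.1 to the second, we get

$$\begin{aligned}
\|v_+\|^2&=\|v\|^2+\alpha\,v^Td_v,\\
\|v_+^{-1}\|^2&\le\|v^{-1}\|^2-\alpha\,(v^{-3})^Td_v+\kappa(\alpha\omega)\sum_{i=1}^n\frac{g_i^2+h_i^2}{v_i^2}.
\end{aligned}$$

The sum is at most $\alpha^2\omega^2/v_{\min}^2$. Add the two lines and use (4). □

**Theorem 3.3** *If $\delta\ge1$, then $\bar\alpha<\alpha^*<1/\omega$. Every $\alpha\in[\bar\alpha,\alpha^*]$ gives a strictly feasible point with*

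$$\delta_+^2\le\delta^2-\tfrac12\alpha\sigma^2\le\delta^2-\tfrac1{30}\,\delta^{2-p}. \tag{12}$$

**Proof:** Let $t=\alpha\omega\in(0,1)$. The last term of (11) is at most $\frac12\alpha\sigma^2$ if and only if

$$2t\,\kappa(t)\le\eta. \tag{13}$$

By (6) this reads $(\eta+2)t^2-(2\eta+3)t+\eta\ge0$. The quadratic equals $\eta$ at $t=0$ and $-1$ at $t=1$, and its smaller root is $\alpha^*\omega$. Hence $0<\alpha^*\omega<1$, and (13) holds exactly when $\alpha\le\alpha^*$.

Now test $t=\bar\alpha\omega$. From Lemma 3.1, $\sigma\ge1$ and $1+\frac p4\le p$ we obtain

$$t\le\frac{\bar\alpha\sigma}{v_{\min}}\le\frac{\sqrt2\,\sigma^{1+p/4}}{15\,\sigma^p}<\frac1{10},\qquad\quad\frac t\eta=\frac{\bar\alpha\,\omega^2}{\sigma^2v_{\min}^2}\le\frac{\bar\alpha}{v_{\min}^4}\le\frac4{15}.$$

Since $\kappa(\frac1{10})=\frac{140}{81}<\frac{15}8$, inequality (13) holds strictly, and so $\bar\alpha<\alpha^*$. Finally, $\alpha\ge\bar\alpha$ gives $\frac12\alpha\sigma^2\ge\frac1{30}\sigma^{2-p}\ge\frac1{30}\delta^{2-p}$. □

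### 3.4 The iteration bound

**Theorem 3.4** *Let $\rho\in[0,2]$, $\tau\ge1$, $\theta\in(0,1)$ and $0<\varepsilon<n\mu^0$, and let the starting point be strictly feasible with $\delta\le\tau$ for $\mu=\mu^0$. For any choice of the step sizes in $[\bar\alpha,\alpha^*]$, the algorithm stops at a strictly feasible point with $n\mu<\varepsilon$ and $\delta<\tau$ after at most*

$$\frac{15(4+\rho)}2\left(\frac{\tau+\theta\sqrt n}{\sqrt{1-\theta}}\right)^{\frac8{4+\rho}}\left\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\right\rceil \tag{14}$$

*iterations.*

**Proof:** Before an update of $\mu$ we have $\|v-v^{-1}\|\le\tau$. The update divides $v$ by $\sqrt{1-\theta}$, so the proximity becomes

$$\frac{\|v-(1-\theta)v^{-1}\|}{\sqrt{1-\theta}}=\frac{\|(v-e)+(1-\theta)(e-v^{-1})+\theta e\|}{\sqrt{1-\theta}}\le\frac{\tau+\theta\sqrt n}{\sqrt{1-\theta}}=:R.$$

The inequality holds because $v_i-1$ and $1-v_i^{-1}$ have the same sign and add up to $v_i-v_i^{-1}$.

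Every iteration begins with $\delta\ge\tau\ge1$. By (12) and Bernoulli's inequality with exponent $\frac p2\le1$,

$$\delta_+^p\le\delta^p\left(1-\frac1{30\,\delta^p}\right)^{p/2}\le\delta^p-\frac p{60}.$$

Thus each update is followed by at most $\frac{60}pR^p=\frac{15(4+\rho)}2R^p$ iterations. Since $(1-\theta)^k<\exp(-k\theta)$ for $k\ge1$, there are at most $\big\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\big\rceil$ updates. □

Taking $\mu^0=1$ and $\alpha=\alpha^*$ proves (5). For fixed $\theta$ and $\tau=O(\sqrt n)$ the bound is $O\big(n^{\frac4{4+\rho}}\log\frac n\varepsilon\big)$, which for $\rho=2$ is $O\big(n^{2/3}\log\frac n\varepsilon\big)$.

## 4 The Primal-Dual Methods for Semidefinite Optimization

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent. The problems are now

$$\begin{aligned}
\text{(SDO)}\quad&\min\{\mathbf{Tr}(CX):\ \mathbf{Tr}(A_iX)=b_i\ (1\le i\le m),\ X\succeq0\},\\
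\text{(SDD)}\quad&\max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\}.
\end{aligned}$$

A feasible triple is strictly feasible if $X,S\succ0$. As in [5], we use the scaling of Nesterov and Todd [4]. The matrix $P=X^{\frac12}(X^{\frac12}SX^{\frac12})^{-\frac12}X^{\frac12}$ is positive definite and satisfies $PSP=X$. With $D=P^{\frac12}$ we may therefore put

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$

The search direction, with $\Delta X$ and $\Delta S$ symmetric, is given by

$$\mathbf{Tr}(A_i\Delta X)=0\ \ (1\le i\le m),\qquad\sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=D_V:=V^{-1-\rho}-V. \tag{15}$$

Again this is an orthogonal decomposition of $D_V$, so the solution is unique and $\mathbf{Tr}(D_XD_S)=0$. The proximity is $\delta=\|V-V^{-1}\|$. As $V^2$ is similar to $XS/\mu$, it can be written without reference to the scaling:

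$$\delta^2=\mathbf{Tr}(XS/\mu)+\mathbf{Tr}\left((XS/\mu)^{-1}\right)-2n. \tag{16}$$

Let $v$ be the vector of eigenvalues of $V$, and put $d_v=v^{-1-\rho}-v$. Then $\delta=\|v-v^{-1}\|$ and $\|D_V\|=\|d_v\|$. We define $\sigma,\eta,\bar\alpha,\alpha^*$ by (9) and (10), where now

$$\omega=\sqrt{\|V^{-\frac12}D_XV^{-\frac12}\|^2+\|V^{-\frac12}D_SV^{-\frac12}\|^2}.$$

In particular $\sigma^2=\mathbf{Tr}\left((V^{-3}-V)D_V\right)$, and $\alpha^*$ is the step size of [5, Theorem 4.6]. The algorithm is that of Section 3.1, with $(X,y,S)$ and (15) in place of $(x,y,s)$ and (3).

**Lemma 4.1** *With these definitions, Lemmas 3.1 and 3.2 hold for SDO.*

**Proof:** In Lemma 3.1 only the claim about $\omega$ involves more than the vector $v$. In an orthonormal eigenbasis of $V$, multiplying a matrix on both sides by $V^{-\frac12}$ divides its $(i,j)$ entry by $\sqrt{v_iv_j}\ge v_{\min}$. Hence, as before,

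$$0<v_{\min}^2\,\omega^2\le\|D_X\|^2+\|D_S\|^2=\|d_v\|^2\le\sigma^2.$$

For Lemma 3.2 put $G=\alpha V^{-\frac12}D_XV^{-\frac12}$ and $H=\alpha V^{-\frac12}D_SV^{-\frac12}$. Since $\|G\|^2+\|H\|^2=\alpha^2\omega^2$, their eigenvalues have absolute value at most $\alpha\omega<1$. So the matrices

$$\tilde X=V+\alpha D_X=V^{\frac12}(E+G)V^{\frac12},\qquad\tilde S=V+\alpha D_S=V^{\frac12}(E+H)V^{\frac12}$$

are positive definite, and so are $X_+=\sqrt\mu\,D\tilde XD$ and $S_+=\sqrt\mu\,D^{-1}\tilde SD^{-1}$. Orthogonality and Lemma 2.2 with $W=V^{-1}$ give

$$\begin{aligned}
\mathbf{Tr}(\tilde X\tilde S)&=\mathbf{Tr}(V^2)+\alpha\,\mathbf{Tr}(VD_V),\\
\mathbf{Tr}(\tilde X^{-1}\tilde S^{-1})&\le\mathbf{Tr}(V^{-2})-\alpha\,\mathbf{Tr}(V^{-3}D_V)+\kappa(\alpha\omega)\left(\|V^{-1}G\|^2+\|V^{-1}H\|^2\right).
\end{aligned}$$

The last bracket is at most $\alpha^2\omega^2/v_{\min}^2$. Since $X_+S_+/\mu$ is similar to $\tilde X\tilde S$, adding the two lines and using (16) yields (11). □

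**Theorem 4.2** *Let $\rho\in[0,2]$, $\tau\ge1$, $\theta\in(0,1)$ and $0<\varepsilon<n\mu^0$, and let the starting point $(X,y,S)$ be strictly feasible with $\delta\le\tau$ for $\mu=\mu^0$. For any choice of the step sizes in $[\bar\alpha,\alpha^*]$, every iteration of the SDO algorithm preserves strict feasibility and satisfies (12). The algorithm stops with $n\mu<\varepsilon$ and $\delta<\tau$, and the number of iterations is at most (14).*

**Proof:** The proofs of Theorems 3.3 and 3.4 use only Lemmas 3.1 and 3.2, the formula $\delta=\|v-v^{-1}\|$, and the fact that an update of $\mu$ divides $v$ by $\sqrt{1-\theta}$. The two lemmas hold by Lemma 4.1, and the last fact holds because $D$ does not depend on $\mu$. □

## 5 Concluding Remarks

We have obtained the iteration bound of [5], for LO and SDO, from the scalar inequality (7). Nothing is lost by avoiding derivatives: (11) is exactly the estimate (31) of [5], and for SDO the estimate (63), once the integrals there are evaluated.

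The count in Theorem 3.4 depends on a step only through the decrease $\frac1{30}\delta^{2-p}$ of $\delta^2$. It therefore also applies to any line search that returns a strictly feasible point whose proximity is at most the one given by $\bar\alpha$. The value $\bar\alpha$ depends on $v$ alone and is known before the linear system is solved.

The proof also shows where the exponent comes from. The error term in (11) is under control for steps of order $\min\{v_{\min}^4,\ v_{\min}/\sigma\}$, and by Lemma 3.1 this is at least of order $\sigma^{-p}$. The hypothesis $\rho\le2$ is used twice, in $\|d_v\|\le\sigma$ and in $1+\frac p4\le p$. We leave open whether the sharper bounds of [6, 7], which rest on other proximities, have an equally short proof.
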